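# Logarithmic spectral and GMRES bounds for the diagonal and normal with circulant-block preconditioner for repulsive space fractional nonlinear Schrödinger equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yang and Chen introduced the diagonal and normal with circulant-block (DNCB) preconditioner for the Toeplitz-plus-diagonal systems that arise from one-dimensional repulsive space fractional coupled nonlinear Schrödinger equations. Their spectral theorem involves a rank proportional to the number $M$ of grid points, and their experiments suggest that the GMRES iteration count grows linearly with $M$. We analyze the same preconditioner, built from Strang's circulant of even order, with a fixed parameter and a bounded nonpositive diagonal term. Let $1<\alpha\le2$ be the fractional order and $\mu=\gamma\tau/h^\alpha$ the mesh ratio. At any fixed accuracy, the rank and the number of eigenvalues outside an explicit region are $O(\log(2+\mu))$. In exact arithmetic, unrestarted GMRES reduces the residual by a factor $\epsilon$ in $O(\log(2+\mu)+\log(1/\epsilon))$ steps. For $1<\alpha<2$ on a fixed domain, the logarithmic order of the rank is optimal. If, in addition, the diagonal term is smooth and reflection symmetric, then GMRES almost stagnates for $\Omega(\log\mu)$ steps on some right-hand side. The worst-case iteration count at fixed time step and tolerance is then $\Theta(\log M)$.

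**Key words.** circulant matrix, fractional Schrödinger equation, GMRES, preconditioning, singular values, Toeplitz matrix

**MSC codes.** 65F08, 65F10, 65M22, 15B05

## 1 Introduction

Fractional Schrödinger equations describe quantum evolution with a nonlocal dispersion law. The nonlocality makes their discretizations dense, so the cost of an implicit time step depends on a good linear solver. This paper concerns the space fractional coupled nonlinear Schrödinger (CNLS) equations
$$
\begin{cases}
\imath u_t-\gamma(-\Delta)^{\alpha/2}u+\rho(|u|^2+\beta|v|^2)u=0,\\
\imath v_t-\gamma(-\Delta)^{\alpha/2}v+\rho(|v|^2+\beta|u|^2)v=0,
\end{cases}\qquad \mathrm a<x<\mathrm b,\quad 0<t\le \mathrm T, \tag{1.1}
$$
with homogeneous Dirichlet conditions, $1<\alpha\le2$, $\gamma>0$, $\beta\ge0$ and $\rho<0$. The linearly implicit conservative scheme of Wang, Xiao and Yang [1] leads to complex Toeplitz-plus-diagonal systems of order $M$.

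For the real form $\mathcal R$ of such a system, Zhang, Yang and Chen [2] constructed the diagonal and normal with Toeplitz-block (DNTB) preconditioner $\mathcal F_\omega$ and its circulant version, the DNCB preconditioner $\widetilde{\mathcal F}_\omega$. Their main spectral result [2, Theorem 4.3] is
$$
\widetilde{\mathcal F}_\omega^{-1}\mathcal R=\mathcal F_\omega^{-1}\mathcal R+\mathcal M+\mathcal N,\qquad \operatorname{rank}\mathcal M=O\big((\mu/\epsilon)^{1/\alpha}\big),\quad \|\mathcal N\|_2\le\xi\epsilon, \tag{1.2}
$$
where $\mu=\gamma\tau/h^\alpha$. For fixed $\tau$, $\omega$ and $\epsilon$, this rank is of order $M$. The factor $\xi$ contains $M^{1/2}$ and a bound for $\|\mathcal F_\omega^{-1}\mathcal R\|_2$, and it is of order $M^{\alpha+1/2}$. No GMRES bound is derived from (1.2). The authors report a linear dependence of the iteration count on $M$ and propose its analysis as future work. Later decompositions for attractive nonlinearities, based on circulants [3] or sine transforms [4], retain the factor $(\mu/\epsilon)^{1/\alpha}$ in the rank and the factor $M^{1/2}$ in the norm.

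More is known for Toeplitz matrices without a variable diagonal term. Chan and Yeung [5] and Chan, Potts and Steidl [6] obtained logarithmic outlier counts for Hermitian matrices with piecewise continuous symbols, and [6] also bounds the cost of the minimal residual method. Oseledets and Tyrtyshnikov [7] and Tudisco, Di Fiore and Tyrtyshnikov [8] obtained circulant-plus-low-rank approximations of polylogarithmic rank. We borrow their idea of reducing to Toeplitz matrices with exponential entries. Huang, Lin, Ng and Sun [9] proved spectral equivalence for a sine transform preconditioner of Riesz matrices. These results do not bound GMRES for the nonnormal DNCB preconditioned matrix.

For nonnormal matrices, Nevanlinna [10] and Hyvönen and Nevanlinna [11] constructed residual polynomials by treating the resolvent as a meromorphic function. Our upper bound uses a determinant form of their method. Blechta's perturbation bound [12] has the norm of the inverse in every factor, and we shall see that this norm can grow like a power of $\mu$.

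We prove the following for every fixed $\omega>0$ and every bounded nonpositive diagonal term.

1. The rank in (1.2) can be replaced by $O(\log(2+\mu)\log(2/\epsilon)+1/\epsilon)$, and $\xi$ by $\|\mathcal F_\omega^{-1}\mathcal R\|_2$. For right preconditioning, which gives the same eigenvalues, $\xi$ can be replaced by $1$. We also bound the number of outlying eigenvalues (Theorem 4.1). For $\alpha<2$ on a fixed domain, the order $\log\mu$ in the right preconditioned decomposition is optimal (Theorem 4.2).
2. With left or right preconditioning, the GMRES residuals satisfy $\|r_k\|_2\le(2+\mu)^{c_\star}q^k\|r_0\|_2$, where $c_\star$ and $q<1$ are independent of $M$ and $\mu$ (Theorem 5.1). So linear growth in $M$ cannot persist in exact arithmetic.
3. If $\alpha<2$, the domain is fixed, and the diagonal term is smooth and reflection symmetric, then GMRES needs $\Omega(\log\mu)$ steps in the worst case (Theorem 5.2). So mesh independence fails as well.

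Section 2 describes the linear system, and Section 3 gives uniform estimates for the DNTB splitting. Section 4 treats the spectrum of the DNCB preconditioned matrix. Section 5 contains the GMRES bounds, and Section 6 concludes.

## 2 Discretization of the space fractional CNLS equations

Let $M\ge8$ be even, $h=(\mathrm b-\mathrm a)/(M+1)$, $x_j=\mathrm a+jh$ and $0<\tau\le\mathrm T$. Each time level of the scheme requires solving systems with matrix $\imath I+D-T$, where $D=\operatorname{diag}(d_j)$ and
$$
T=\mu\,(c_{j-k})_{j,k=1}^M,\qquad c_k=\frac{(-1)^k\Gamma(\alpha+1)}{\Gamma(s-k+1)\Gamma(s+k+1)},\qquad s=\frac\alpha2 .
$$
For the first equation in (1.1), $d_j=\rho\tau(|u_j|^2+\beta|v_j|^2)$. Our standing assumption on $D$ is
$$
-\nu\le d_j\le0\qquad(1\le j\le M). \tag{2.1}
$$
The equivalent real system in [2] has the matrix
$$
\mathcal R=\begin{bmatrix}T-D&-I\\ I&T-D\end{bmatrix}.
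$$
The upper bounds below hold for all $\mu>0$. The lower bounds also use
$$
\mu\le\kappa M^\alpha, \tag{2.2}
$$
which holds on a fixed domain with $\kappa=4\gamma\mathrm T(\mathrm b-\mathrm a)^{-\alpha}$.

The $c_k$ are the Fourier coefficients of $f(\theta)=|1-e^{\imath\theta}|^\alpha$. They satisfy $c_k=c_{-k}\le0$ for $k\ge1$ and $c_0=\sum_{k\ne0}|c_k|\le2$. The sequence $k|c_k|$, $k\ge1$, is nonincreasing, since $c_{k+1}=c_k(k-s)/(k+1+s)$. For $\alpha<2$ and $k\ge1$, the reflection formula and the beta integral give
$$
|c_k|=\int_0^1r^{k-1}\,d\varpi(r)\asymp k^{-1-\alpha},\qquad d\varpi(r)=\frac{\sin\pi s}{\pi}\,r^{-s}(1-r)^\alpha\,dr. \tag{2.3}
$$
We shall often use the elementary estimates
$$
r|1-w|\le|1-rw|\asymp 1-r+|1-w|\qquad(|w|=1,\ 0\le r<1). \tag{2.4}
$$

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$, $\omega$, $\nu$ and on any further fixed parameters in the hypotheses, such as $\kappa$. They never depend on $M$, $\mu$ or $\epsilon$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the trace norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The matrix $J$ reverses the order of the coordinates, and $\ell=\log(2+\mu)$.

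The *real form* of a complex matrix $P+\imath Q$ is $\left[\begin{smallmatrix}P&-Q\\Q&P\end{smallmatrix}\right]$. It is unitarily similar to $\operatorname{diag}(P+\imath Q,P-\imath Q)$, and passing to real forms preserves sums and products. In particular, $\mathcal R$ is the real form of $R=T-D+\imath I$.

## 3 The DNTB iteration method

Fix $\omega>0$, and put
$$
z=\omega+\imath,\qquad W=\frac{\omega I-D}{2\omega},\qquad F=W(T+zI).
$$
The DNTB preconditioner $\mathcal F_\omega$ is the real form of $F$. By [2, Theorem 3.1], the iteration matrix $I-\mathcal F_\omega^{-1}\mathcal R$ has spectral radius at most
$$
\sigma(\omega)=\max_j\left|\frac{\omega+d_j}{\omega-d_j}\right|\ \max_{\lambda\in\lambda(T)}\sqrt{\frac{(\omega-\lambda)^2+1}{(\omega+\lambda)^2+1}}<1 .
$$
This bound can tend to $1$ under mesh refinement. To separate the spectrum from the origin uniformly, we use the classical averaging that turns the Peaceman–Rachford iteration into the Douglas–Rachford iteration [13].

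**Lemma 3.1.** *Let $X_0=W^{-1}R(T+zI)^{-1}$, and set*
$$
\xi_0=\frac{(1+\omega+\nu)(\omega+\nu)}{2\omega},\qquad q_0=\sqrt{1-\frac1{4\xi_0^2}}<1 .
$$
*Then $\|I-X_0\|\le\sigma(\omega)$, $\|X_0^{-1}\|\le\xi_0$ and $\|I-X_0/2\|\le q_0$.*

*Proof.* As in [2], the first bound follows from
$$
I-X_0=(\omega I-D)^{-1}(\omega I+D)\,(\bar zI-T)(zI+T)^{-1}.
$$
The second follows from $X_0^{-1}=(I+(\omega I+D)R^{-1})W$ and $\|R^{-1}\|\le1$. For $y=(I-X_0)x$, the parallelogram law gives
$$
\|2x-X_0x\|^2=2\|x\|^2+2\|y\|^2-\|X_0x\|^2\le(4-\xi_0^{-2})\|x\|^2,
$$
which is the third bound. $\square$

## 4 Preconditioning

Let $C$ be Strang's circulant, with first column $\mu(c_0,\dots,c_{M/2-1},0,c_{M/2-1},\dots,c_1)^\top$. The DNCB preconditioner $\widetilde{\mathcal F}_\omega$ is the real form of $\widetilde F=W(C+zI)$. Define
$$
K=(T-C)(C+zI)^{-1},\qquad X=X_0(I+K).
$$
Then
$$
\widetilde F^{-1}F=I+K^\top,\qquad R\widetilde F^{-1}=WXW^{-1},\qquad \widetilde F^{-1}R=(C+zI)^{-1}X(C+zI). \tag{4.1}
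$$

For $-M/2<j\le M/2$, let $\theta_j=2\pi j/M$, $w_j=e^{\imath\theta_j}$ and $\phi_j=M^{-1/2}(w_j^{k-1})_{k=1}^M$, and write $C\phi_j=\lambda_j\phi_j$. Let $S$ be the periodic second difference matrix, so that $S\phi_j=|1-w_j|^2\phi_j$. Put $C^\circ=\mu S^s$. This is the circulant with eigenvalues $\mu f(\theta_j)$.

**Lemma 4.1.** *Let $t_M=\sum_{|k|\ge M/2}|c_k|\lesssim M^{-\alpha}$. Then*
$$
|\lambda_j-\mu f(\theta_j)|\le\mu t_M\le\lambda_j,\qquad \lambda_j\ge\tfrac12\mu f(\theta_j).
$$
*Moreover, $\|(C^\circ-C)(C+zI)^{-1}\|_*\lesssim1$ and $0\preceq C\preceq2T$.*

*Proof.* The eigenvalue bounds follow from
$$
\lambda_j/\mu=f(\theta_j)+\sum_{|k|\ge M/2}|c_k|\cos k\theta_j=t_M+\sum_{0<|k|<M/2}|c_k|(1-\cos k\theta_j).
$$
The trace norm is therefore at most $1+\sum_{j\ne0}2t_M/f(\theta_j)\lesssim1+\sum_{j\ge1}j^{-\alpha}$.

For the last assertion we use diagonal dominance, as [9] does for sine transforms. In a row of $2T-C$, each cyclic distance $1\le k<M/2$ from the diagonal occurs twice. The corresponding entry is $\mu c_k$ or $\mu(2c_{M-k}-c_k)$, and has modulus at most $\mu|c_k|$. The distance $M/2$ occurs once, with entry $2\mu c_{M/2}$. These moduli sum to at most the diagonal entry $\mu c_0$. $\square$

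We measure the size of a matrix by
$$
\Psi(Y)=\sum_j\log\big(1+\sigma_j(Y)\big).
$$
Rotfel'd's inequality [14, Chapter IV] states that $\Psi(Y+Y')\le\Psi(Y)+\Psi(Y')$. Also $\Psi(Y)\le\|Y\|_*$. Since $\log(1+tx)\le t\log(1+x)$ for $t\ge1$, multiplication by a matrix of norm at most $t$ increases $\Psi$ by at most a factor $t$. The next lemma is the main estimate.

**Lemma 4.2.** *Let $1<\alpha\le2$. Then $\Psi(K)\lesssim\ell$. For $0<\epsilon\le1$, the number of singular values of $K$ exceeding $\epsilon$ is $O(\ell\log(2/\epsilon)+1/\epsilon)$.*

*Proof.* If $\alpha=2$, then $K$ has rank two and norm at most $\mu$, and both claims follow. Let $\alpha<2$.

*Step 1: an integral representation.* Put $a_r=(r^{k-1})_{k=1}^M$ and $b_r=Ja_r$, so that $\|b_r\|\le(1-r)^{-1/2}$. The entries of $C^\circ$ are $\mu\sum_{m\in\mathbb Z}c_{j-k+mM}$. Summing geometric series in (2.3) gives
$$
T-C^\circ=\mu\int_0^1\frac{b_ra_r^\top+a_rb_r^\top}{1-r^M}\,d\varpi(r). \tag{4.2}
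$$
We have $a_r^\top\phi_j=M^{-1/2}(1-r^M)/(1-rw_j)$ and $JC=CJ$. Hence
$$
K=G+JGJ+(C^\circ-C)(C+zI)^{-1},\qquad G=\sum_j\psi_j\,y(w_j)\,\phi_j^*, \tag{4.3}
$$
where
$$
y(w)=\int_0^1\frac{b_r}{1-rw}\,d\varpi(r),\qquad \psi_j=\frac{\mu M^{-1/2}}{\lambda_j+z}.
$$
By Lemma 4.1, the last term of $K$ in (4.3) has bounded trace norm, and
$$
|\psi_j|\le M^{-1/2}\min\{\mu,\,2/f(\theta_j)\}.
$$
Note also that at most $M\vartheta/\pi$ indices satisfy $0<|\theta_j|\le\vartheta$.

*Step 2: low frequencies.* Let $\vartheta_m=\pi2^{-m}$ and $L=\lceil2\log_2(2+\mu)\rceil$. For $|\theta_j|\le\vartheta_L$, write
$$
y(w_j)=y(1)+\int_0^1\frac{b_r}{1-r}\cdot\frac{r(w_j-1)}{1-rw_j}\,d\varpi(r).
$$
Here $\int_0^1\|b_r\|(1-r)^{-1}d\varpi\lesssim1$. Thus $y(1)$ contributes to $G$ a rank-one matrix of norm $O(\mu)$. The other contribution is an integral of rank-one matrices. By (2.4), its trace norm is at most a constant times
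$$
\Big(\sum_{0<|\theta_j|\le\vartheta_L}|\psi_j|^2\Big)^{1/2}\le\mu2^{-L/2}\le1 .
$$

*Step 3: dyadic arcs.* We treat $\theta_j>\vartheta_L$. The frequencies $\theta_j<-\vartheta_L$ are handled identically, with conjugate expansion points. Put
$$
\zeta_m=e^{\imath\vartheta_m},\qquad \delta_m=|1-\zeta_m|\asymp2^{-m},\qquad \eta_m(w)=(w-\zeta_m)/\delta_m .
$$
For $\vartheta_{m+1}\le\theta\le\vartheta_m$, we have $|\eta_m(e^{\imath\theta})|\le1/(2\cos(\vartheta_m/4))\le2^{-1/2}$. By (2.4), the expansion
$$
y(w)=\delta_m^{\alpha-1/2}\sum_{n\ge0}g_{m,n}\,\eta_m(w)^n,\qquad g_{m,n}=\delta_m^{1/2-\alpha}\int_0^1\frac{(r\delta_m)^n\,b_r}{(1-r\zeta_m)^{n+1}}\,d\varpi(r), \tag{4.4}
$$
converges for $|\eta_m(w)|<1$. Uniformly in $m\ge0$ and $n\ge2$,
$$
\|g_{m,n}\|\lesssim\delta_m^{5/2-\alpha}\int_0^1\frac{r^{-s}(1-r)^{\alpha-1/2}}{(1-r+\delta_m)^3}\,dr\lesssim1, \tag{4.5}
$$
because $\alpha<5/2$. The part of $G$ under consideration equals $\sum_{m=0}^{L-1}\sum_{n\ge0}g_{m,n}h_{m,n}$, with row vectors
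$$
h_{m,n}=\delta_m^{\alpha-1/2}\sum_{\vartheta_{m+1}<\theta_j\le\vartheta_m}\psi_j\,\eta_m(w_j)^n\phi_j^*,\qquad \|h_{m,n}\|\lesssim2^{-n/2}.
$$
Hence, for $N\ge2$, the terms with $n\ge N$ have total trace norm $O(L2^{-N/2})$.

It follows that $K$ is the sum of a matrix of rank at most $4NL+2$ and a matrix of trace norm $O(1+L2^{-N/2})$. A matrix $Y$ has at most $\|Y\|_*/\epsilon$ singular values exceeding $\epsilon$. Taking $N=\lceil2\log_2(2/\epsilon)\rceil$ proves the second claim.

*Step 4: the terms $n=0,1$.* By subadditivity of $\Psi$, only these terms remain to be estimated. Their sum is $ZH$, where
$$
Z=[g_{0,0},\,g_{0,1},\,\dots,\,g_{L-1,0},\,g_{L-1,1}]
$$
and $H$ has the corresponding rows $h_{m,n}$. Rows with different $m$ are orthogonal, so $\|H\|\lesssim1$.

The columns of $Z$ can grow geometrically, but they satisfy a short recurrence. Evaluate (4.4) and its derivative at $\zeta_{m+1}$. With $\varrho_m=\delta_m/\delta_{m+1}\in[1,2]$, the bound (4.5) gives
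$$
g_{m+1,0}=\varrho_m^{\alpha-1/2}\big(g_{m,0}+\eta_m(\zeta_{m+1})g_{m,1}\big)+O(1),\qquad g_{m+1,1}=\varrho_m^{\alpha-3/2}g_{m,1}+O(1),
$$
where the errors are measured in the Euclidean norm. The vectors $g_{0,0}$ and $g_{0,1}$ are bounded because $\zeta_0=-1$. So there is a unit upper triangular matrix $B$ of order $2L$ such that all columns of $B$ and of $ZB$ have norm $O(1)$. Hadamard's inequality yields
$$
\det(I+Z^*Z)=\det\big(B^*B+(ZB)^*(ZB)\big)\le e^{O(L)} .
$$
Since $(1+x)^2\le2(1+x^2)$, we obtain $\Psi(ZH)\lesssim\Psi(Z)\lesssim L\lesssim\ell$. $\square$

We can now improve Theorems 4.2 and 4.3 of [2].

**Theorem 4.1.** *Let $1<\alpha\le2$, $\omega>0$ and $0<\epsilon\le1$. Let $M\ge8$ be even, and let $D$ satisfy (2.1).*

*(a) Each of $\widetilde{\mathcal F}_\omega^{-1}\mathcal F_\omega-I$ and $\mathcal R\widetilde{\mathcal F}_\omega^{-1}-\mathcal R\mathcal F_\omega^{-1}$ can be written as $\mathcal M+\mathcal N$ with*
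$$
\operatorname{rank}\mathcal M\lesssim\log(2+\mu)\log\frac2\epsilon+\frac1\epsilon,\qquad\|\mathcal N\|\le\epsilon .
$$
*The same rank bound holds for $\widetilde{\mathcal F}_\omega^{-1}\mathcal R-\mathcal F_\omega^{-1}\mathcal R$, with $\|\mathcal N\|\le\epsilon\|\mathcal F_\omega^{-1}\mathcal R\|$.*

*(b) All but $O(\epsilon^{-1}\log(2+\mu))$ eigenvalues of $\widetilde{\mathcal F}_\omega^{-1}\mathcal R$, counted with algebraic multiplicity, satisfy*
$$
|\lambda-1|\le\sigma(\omega)+\epsilon\qquad\text{and}\qquad|\lambda-2|\le2q_0+\epsilon .
$$

*Proof.* The three matrices in (a) are the real forms of $K^\top$, $WX_0KW^{-1}$ and $K^\top F^{-1}R$. Since $X_0$ and $W^{\pm1}$ are bounded, (a) follows from Lemma 4.2 by truncating the singular value decomposition of $K$.

For (b), let $(\zeta,\varrho)$ be $(1,\sigma(\omega))$ or $(2,2q_0)$. Lemma 3.1 gives $\sigma_j(X-\zeta I)\le\varrho+2\sigma_j(K)$. Suppose that $n$ eigenvalues of $X$ satisfy $|\lambda-\zeta|>\varrho+\epsilon$. Weyl's product inequality [14, Chapter II] gives
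$$
(\varrho+\epsilon)^n\le\prod_{j\le n}\big(\varrho+2\sigma_j(K)\big).
$$
Multiply by $x^n$, where $x=(\varrho+\epsilon/2)^{-1}\in[2/5,2/\epsilon]$, and take logarithms:
$$
\tfrac14n\epsilon x\le n\log(1+\epsilon x/2)\le\sum_j\log\big(1+2x\sigma_j(K)\big)\le3x\Psi(K).
$$
Thus $n\le12\Psi(K)/\epsilon$, and (b) follows from (4.1) and Lemma 4.2. $\square$

**Theorem 4.2.** *Let $1<\alpha<2$, and assume (2.1) and (2.2). There are $\epsilon_0,\mu_0>0$, depending only on $\alpha,\omega,\nu,\kappa$, with the following property. If $\mu\ge\mu_0$ and either of the first two matrices in Theorem 4.1(a) equals $\mathcal M+\mathcal N$ with $\|\mathcal N\|\le\epsilon_0$, then $\operatorname{rank}\mathcal M\gtrsim\log\mu$.*

*Proof.* As $X_0^{\pm1}$ and $W^{\pm1}$ are bounded, it suffices to find $L\gtrsim\log\mu$ with $\sigma_L(K)\gtrsim1$. Fix an integer $Q\ge4$ and put $n_m=Q^m$. Let $L$ be the largest integer with $n_L\le\min\{M/16,\mu^{1/\alpha}\}$. By (2.2), $L\gtrsim\log\mu/\log Q$ for large $\mu$.

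For $1\le m\le L$, let $u_m$ be the unit vector proportional to $\sin^2(\pi k/n_m)$ for $n_m\le k\le2n_m$ and zero elsewhere. Then $\|u_m\|_1\asymp n_m^{1/2}$ and $\|Su_m\|\lesssim n_m^{-2}$. Both $u_m$ and $Su_m$ are supported in $[n_m,2n_m]$. Thus $U=[u_1,\dots,u_L]$ is an isometry, and $U^\top S^2U\lesssim N^{-4}$ for $N=\operatorname{diag}(n_m)$. Operator concavity and monotonicity of $x\mapsto x^s$ [14, Chapter V] give
$$
U^\top S^\alpha U\preceq(U^\top S^2U)^s\lesssim N^{-2\alpha}.
$$
Since $\|C-C^\circ\|\lesssim1$ and $n_m^\alpha\le\mu$, the matrix $Z=\mu^{-1}(C+zI)UN^\alpha$ has bounded norm.

For $j,k\le M/8$, the monotonicity of $k|c_k|$ and (2.3) imply
$$
\big(J(T-C)\big)_{jk}=\mu\big(|c_{j+k-1}|-|c_{M+1-j-k}|\big)\asymp\mu(j+k)^{-1-\alpha}.
$$
The $(m',m)$ entry of $U^\top JKZ$ is therefore comparable to
$$
n_{m'}^{1/2}\,n_m^{1/2+\alpha}\,(n_m+n_{m'})^{-1-\alpha},
$$
with constants independent of $Q$. The diagonal entries are bounded below, and the other entries are $O(Q^{-|m-m'|/2})$. For a sufficiently large fixed $Q$, the smallest singular value of $U^\top JKZ$ is bounded below. Hence so is $\sigma_L(K)$. $\square$

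**Remark 4.1.** For fixed $\epsilon<2(1-q_0)$, the region in Theorem 4.1(b) stays away from the origin uniformly in the mesh. No smoothness of $D$ is used in this section.

## 5 Convergence and complexity

Let $\mathcal A$ be $\widetilde{\mathcal F}_\omega^{-1}\mathcal R$ or $\mathcal R\widetilde{\mathcal F}_\omega^{-1}$. By *DNCB-GMRES* we mean unrestarted GMRES for $\mathcal A$ in exact arithmetic. Its residuals satisfy
$$
\|r_k\|=\min_p\|p(\mathcal A)r_0\|,
$$
where $p$ runs over the real polynomials of degree at most $k$ with $p(0)=1$.

### 5.1 The upper bound

**Theorem 5.1.** *Let $1<\alpha\le2$ and $\omega>0$. Let $M\ge8$ be even, and let $D$ satisfy (2.1). Put $q=(1+q_0)/2<1$. There is $c_\star=c_\star(\alpha,\omega,\nu)$ such that, for every $r_0$ and $k\ge0$, DNCB-GMRES satisfies*
$$
\|r_k\|\le(2+\mu)^{c_\star}q^k\|r_0\| .
$$

*Proof.* Let $\mathcal X,\mathcal X_0,\mathcal K$ be the real forms of $X,X_0,K$, and put $\Psi=\Psi(\mathcal K)=2\Psi(K)\lesssim\ell$.

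Each eigenvalue of $I+K$ has the form $\lambda=(x^*Tx+z)/(x^*Cx+z)$ with $\|x\|=1$. Since $0\preceq C\preceq2T$, we have $|\lambda|\ge1/2$, and therefore $|\lambda|\ge(1+|\lambda-1|)^{-2}$. Weyl's majorant theorem [14, Chapter II] bounds the sum of $\log(1+|\lambda-1|)$ over these eigenvalues by $\Psi(K)$. Consequently
$$
\det(I+\mathcal K)=|\det(I+K)|^2\ge e^{-2\Psi}. \tag{5.1}
$$

We now follow the approach of [10, 11]. Set $\mathcal Y=I-\mathcal X/2$, $\mathcal Y_0=I-\mathcal X_0/2$ and $t=1/(1-q)$. For $|w|\le1/q$, Lemma 3.1 gives $\|(I-w\mathcal Y_0)^{-1}\|\le qt$, and
$$
I-w\mathcal Y=(I-w\mathcal Y_0)\big(I+\mathcal G(w)\big),\qquad \mathcal G(w)=\frac w2(I-w\mathcal Y_0)^{-1}\mathcal X_0\mathcal K .
$$
Here $\sigma_j(\mathcal G(w))\le t\sigma_j(\mathcal K)$. Define the analytic functions
$$
\varphi(w)=\det\big(I+\mathcal G(w)\big)=\sum_{j\ge0}\varphi_jw^j,\qquad \Phi(w)=\operatorname{adj}\big(I+\mathcal G(w)\big)\,(I-w\mathcal Y_0)^{-1}.
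$$
The coefficients $\varphi_j$ are real. The norm of an adjugate is the product of all singular values except the smallest. Hence $|\varphi(w)|\le e^{t\Psi}$ and $\|\Phi(w)\|\le te^{t\Psi}$ for $|w|\le1/q$.

Near zero, $\Phi(w)=\varphi(w)(I-w\mathcal Y)^{-1}$. So the $k$th Taylor coefficient of $\Phi$ is $P_k(\mathcal Y)$, where $P_k(y)=\sum_{j\le k}\varphi_jy^{k-j}$. Cauchy's estimates give
$$
\|P_k(\mathcal Y)\|\le te^{t\Psi}q^k,\qquad|P_k(1)-\varphi(1)|\le te^{t\Psi}q^k .
$$
Also $\mathcal G(1)=\mathcal K$, so $\varphi(1)\ge e^{-2\Psi}$ by (5.1).

Put $\eta=te^{(t+2)\Psi}q^k$. If $\eta\le1/2$, take $p(\lambda)=P_k(1-\lambda/2)/P_k(1)$, and otherwise take $p=1$. In both cases $p(0)=1$ and $\|p(\mathcal X)\|\le2\eta$. The similarities in (4.1) have condition numbers $O(1+\mu)$. Since $\Psi\lesssim\log(2+\mu)$, the theorem follows. $\square$

### 5.2 The lower bound

In this subsection we assume that $1<\alpha<2$, that $1\le\mu\le\kappa M^\alpha$, and that $D$ satisfies (2.1) and
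$$
d_j=d_{M+1-j},\qquad|d_{j+1}-d_j|\le\chi\mu^{-1/\alpha},\qquad|d_{j+1}-2d_j+d_{j-1}|\le\chi\mu^{-2/\alpha}. \tag{5.2}
$$
Here $\chi$ is fixed and indices are taken modulo $M$. Condition (5.2) holds for constant $D$. It also holds for $d_j=-\tau g(x_j)$ whenever $g\ge0$ is a fixed $C^2$ function, symmetric about the midpoint, with $g'(\mathrm a)=0$.

We begin with a general stagnation criterion. The use of pseudoeigenvectors is standard [15]. What we need is one initial residual that works against all polynomials of a given degree.

**Lemma 5.1.** *Let $Y$ act on a finite-dimensional complex Hilbert space, and let $A\ge2$. Suppose that $\|Y^j\|\le\Theta A^j$ for all $j\ge0$, and that all eigenvalues of $Y$ have modulus at least $1/A$. Put $B=48eA^2$. For every $k\ge1$ there is $v\ne0$ such that*
$$
\|p(Y)v\|\ge\Big(1-6\sqrt{B^k\Theta/\|Y^{-1}\|}\Big)\|v\|
$$
*for all complex polynomials $p$ of degree at most $k$ with $p(0)=1$.*

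*Proof.* Put $N=\|Y^{-1}\|$ and $\varepsilon=2(B^k\Theta/N)^{1/2}$. We may assume $\varepsilon<1/3$. By the maximum principle for the resolvent, there are points $\zeta_j$ and unit vectors $y_j$, $0\le j\le k$, with
$$
|\zeta_j|=\frac j{2Ak},\qquad\|y_j^*(Y-\zeta_jI)\|\le\frac1N .
$$
Let $v=y_0+(\varepsilon/k)\sum_{j=1}^k\eta_jy_j$, with the $\eta_j$ independent and uniform in the unit disk. For $j\ge1$, conditioning on the other variables shows that $|y_j^*v|<\varepsilon/(k(k+1))$ has probability at most $(k+1)^{-2}$. We can therefore fix $v$ so that
$$
\|v\|\le1+\varepsilon,\qquad|y_0^*v|\ge1-\varepsilon,\qquad|y_j^*v|\ge4^{-k}\varepsilon\quad(0\le j\le k).
$$

It suffices to consider $p$ with $\|p(Y)v\|\le2$. Let $P=\max_{|\zeta|=2A}|p(\zeta)|$, and write $p(\zeta)-p(\zeta_j)=(\zeta-\zeta_j)p_j(\zeta)$. Then
$$
p_j(Y)=\frac1{2\pi\imath}\oint_{|\zeta|=2A}\frac{p(\zeta)}{\zeta-\zeta_j}(\zeta I-Y)^{-1}d\zeta ,
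$$
because the omitted term with $p(\zeta_j)$ vanishes on enlarging the contour. On this circle the resolvent has norm at most $\Theta/A$, so $\|p_j(Y)\|\le\Theta P$. Hence
$$
|p(\zeta_j)|\,|y_j^*v|\le\|p(Y)v\|+\Theta P/N. \tag{5.3}
$$

Since $|\zeta_i-\zeta_j|\ge|i-j|/(2Ak)$, the moduli of the Lagrange basis polynomials for these nodes sum, on $|\zeta|=2A$, to at most
$$
\sum_{j=0}^k\frac{(6A^2k)^k}{j!\,(k-j)!}\le(12eA^2)^k .
$$
Interpolation and (5.3) give
$$
P\le\frac{B^k}\varepsilon\Big(2+\frac{\Theta P}N\Big)=\frac{2B^k}\varepsilon+\frac{\varepsilon P}4 .
$$
Thus $P\le4B^k/\varepsilon$ and $\Theta P/N\le\varepsilon$. Now (5.3) with $j=0$ gives $\|p(Y)v\|\ge1-2\varepsilon\ge(1-3\varepsilon)\|v\|$. $\square$

By (5.2), the matrices $T$, $C$ and $D$ commute with $\Pi=(I-J)/2$. From now on, $Y$ is the restriction of $\widetilde F^{-1}R$ or $R\widetilde F^{-1}$ to the range of $\Pi$, the space of odd vectors.

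**Lemma 5.2.** *Fix $t$ with $\max\{0,\alpha-3/2\}<\alpha t<1/2$. Then $Y$ satisfies the hypotheses of Lemma 5.1 with $A=O(1)$ and $\Theta=(5\mu)^t$.*

*Proof.* Put $\Sigma=I+\mu^{2/\alpha}S$ and $\Lambda=\Sigma^s$. The matrix $\Lambda$ commutes with $C$ and $J$, and its condition number is at most $5\mu$. By Lemma 4.1 and (2.2), its eigenvalue on $\phi_j$ is comparable to both $1+\mu f(\theta_j)$ and $|\lambda_j+z|$.

The diagonal $(e_j)$ of either $W$ or $W^{-1}$ is bounded and satisfies difference bounds of the form (5.2). For the entrywise product $ex$,
$$
(S(ex))_j=e_j(Sx)_j+(Se)_jx_j-\sum_{\pm}(e_{j\pm1}-e_j)(x_{j\pm1}-x_j).
$$
Together with $\mu^{1/\alpha}\|S^{1/2}x\|\le\|\Sigma x\|$, this gives $\|\Sigma W^{\pm1}\Sigma^{-1}\|\lesssim1$. Transposition and the three lines theorem then give
$$
\|\Lambda^uW^{\pm1}\Lambda^{-u}\|\lesssim1\qquad(-1\le u\le1). \tag{5.4}
$$

If $Rx=\lambda W(C+zI)x$, then $T\succeq C/2$ and (5.4) imply
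$$
\|\Lambda^{1/2}x\|^2\lesssim|x^*Rx|\le|\lambda|\,\|\Lambda^{1/2}Wx\|\,\|\Lambda^{-1/2}(C+zI)x\|\lesssim|\lambda|\,\|\Lambda^{1/2}x\|^2 .
$$
Hence the eigenvalues of $Y$ satisfy $|\lambda|\gtrsim1$.

Next, $\Pi b_r=-\Pi a_r$, and summing two geometric series gives
$$
|\phi_j^*\Pi a_r|=\frac{(1-r^M)(1+r)\,|1-w_j|}{2M^{1/2}\,|1-rw_j|^2}.
$$
By (4.2), the entry $\phi_j^*\Pi(T-C^\circ)\Pi\phi_k$ vanishes if $jk=0$. Otherwise, by (2.4), its modulus is at most a constant times
$$
\frac\mu M\int_0^1\frac{|\theta_j\theta_k|\,r^{-s}(1-r)^\alpha\,dr}{(1-r+|\theta_j|)^2(1-r+|\theta_k|)^2}\lesssim\frac\mu M|\theta_j\theta_k|\max\{|\theta_j|,|\theta_k|\}^{\alpha-3}.
$$
In the last step we replaced the smaller angle in the denominator by zero and used $1<\alpha<3$.

The Fourier entries of $\Lambda^{-t}\Pi(T-C^\circ)\Pi\Lambda^{t-1}$ are therefore bounded by a constant times
$$
|jk|^{-1/2}\begin{cases}|j/k|^{3/2-\alpha t},&0<|j|\le|k|,\\ |k/j|^{3/2-\alpha+\alpha t},&0<|k|\le|j|.\end{cases}
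$$
Both exponents are positive, so Schur's test with weights $|j|^{-1/2}$ bounds this matrix uniformly. Since $R=(T-C^\circ)+C^\circ+2\omega W-\bar zI$, (5.4) and transposition give
$$
\|\Lambda^{-t}R\Lambda^{t-1}\Pi\|=\|\Lambda^{t-1}R\Lambda^{-t}\Pi\|\lesssim1 .
$$
Thus, on odd vectors, every bracketed factor in
$$
\begin{aligned}
\Lambda^{-t}R\widetilde F^{-1}\Lambda^t&=[\Lambda^{-t}R\Lambda^{t-1}]\,[\Lambda(C+zI)^{-1}]\,[\Lambda^{-t}W^{-1}\Lambda^t],\\
\Lambda^t\widetilde F^{-1}R\Lambda^{-t}&=[\Lambda(C+zI)^{-1}]\,[\Lambda^{t-1}W^{-1}\Lambda^{1-t}]\,[\Lambda^{t-1}R\Lambda^{-t}]
\end{aligned}
$$
is bounded. Taking powers and undoing the similarity gives $\|Y^j\|\le(5\mu)^tA^j$. $\square$

The inverse of $Y$ grows faster than $\Theta$ when $t$ is chosen suitably. The test vector below imitates the boundary behavior $\operatorname{dist}(x,\partial\Omega)^{s}$ of the fractional Dirichlet problem [16].

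**Lemma 5.3.** *Fix $0<t'<(\alpha-1)/(2\alpha)$. Then $\|Y^{-1}\|\gtrsim\mu^{t'}$ for all sufficiently large $\mu$.*

*Proof.* Let $n=\mu^{2t'/(\alpha-1)}$ and $r=1-1/n$. Then $n^{s-1/2}=\mu^{t'}$ and $n^\alpha\le\mu$. By (2.2), $M/n$ grows at least like a positive power of $\mu$. Define
$$
U(w)=\sum_{k\ge1}u_kw^{k-1}=(1-rw)^{-1-s}.
$$
We have $u_1=1$ and $0<u_k\le kr^{k-1}$. Parseval's identity and (2.4) give $\|u\|\lesssim n^{s+1/2}\le\mu^{1-t'}$.

Let $T_\infty=(c_{j-k})_{j,k\ge1}$. The generating function of $T_\infty u$ is $P_+(fU)$, where $P_+$ projects onto nonnegative frequencies. Put $g(w)=(1-r)w/(1-rw)$. On the unit circle, $|g|\le1$ and
$$
fU=\frac{(1-\bar w)^s}{1-rw}+\frac{(1-\bar w)^s\big((1-g)^s-1\big)}{1-rw}.
$$
The projection of the first term is $(1-r)^s/(1-rw)$, whose norm is at most $n^{1/2-s}$. The Taylor coefficients of $1-(1-x)^s$ are nonnegative and sum to one, so $|(1-g)^s-1|\le|g|$. The second term therefore has norm at most a constant times
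$$
\frac1n\Big(\int_{-\pi}^\pi(n^{-1}+|\theta|)^{2s-4}\,d\theta\Big)^{1/2}\lesssim n^{1/2-s}.
$$
Thus $\|T_\infty u\|\lesssim\mu^{-t'}$.

Let $\tilde u\in\mathbb R^M$ agree with $u$ for $k<M/2$ and vanish elsewhere. The discarded tail has norm $O(n^2e^{-M/(4n)})$, which decays faster than any power of $\mu$. Hence the odd vector $x=\tilde u-J\tilde u$ satisfies
$$
\|Tx\|+\|x\|\lesssim\mu^{1-t'} .
$$
On the other hand, $((T-C)\tilde u)_1=0$, so
$$
\big((T-C)x\big)_M=\mu\sum_{1\le k<M/2}\big(|c_k|-|c_{M-k}|\big)u_k\ge\tfrac12\mu|c_1| .
$$
For large $\mu$, it follows that $\|(C+zI)x\|\gtrsim\mu$, whereas $\|Rx\|\lesssim\mu^{1-t'}$. By transposition,
$$
\|R^{-1}(C+zI)\Pi\|=\|(C+zI)R^{-1}\Pi\|\gtrsim\mu^{t'} .
$$
Finally, $Y^{-1}$ is the restriction of either
$$
W\,(C+zI)R^{-1}\qquad\text{or}\qquad R^{-1}(C+zI)\,\big[(C+zI)^{-1}W(C+zI)\big].
$$
Both $W$ and the bracketed matrix have bounded inverses by (5.4). This proves the lemma. $\square$

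**Theorem 5.2.** *Let $1<\alpha<2$ and $\omega>0$, let $M\ge8$ be even, and assume (2.1), (2.2) and (5.2). There are $\delta,\mu_0>0$, depending only on $\alpha,\omega,\nu,\kappa,\chi$, with the following property. For $\mu\ge\mu_0$, and for either left or right preconditioning, there is a nonzero right-hand side for which DNCB-GMRES with zero initial guess satisfies*
$$
\|r_k\|\ge(1-\mu^{-\delta})\|r_0\|\qquad\text{for all }k\le\delta\log\mu .
$$

*Proof.* Since $1<\alpha<2$, we can choose $t$ and $t'$ with
$$
\max\{0,\alpha-3/2\}<\alpha t<\alpha t'<(\alpha-1)/2 .
$$
Lemmas 5.2 and 5.3 give $\Theta/\|Y^{-1}\|\lesssim\mu^{t-t'}$. Apply Lemma 5.1 with $k=\lfloor(t'-t)\log\mu/(2\log B)\rfloor$. Choose the right-hand side so that $r_0$ consists of the real and imaginary parts of the resulting vector $v$. For real polynomials $p$ we have $\|p(\mathcal A)r_0\|=\|p(Y)v\|$. Therefore
$$
\|r_k\|\ge\big(1-O(\mu^{-(t'-t)/4})\big)\|r_0\| .
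$$
Residual norms are nonincreasing, so the theorem follows for small $\delta$ and large $\mu_0$. $\square$

**Remark 5.1.** Fix $\tau$ and a tolerance in $(0,1)$. Under the hypotheses of Theorem 5.2, Theorems 5.1 and 5.2 show that the worst-case iteration count is $\Theta(\log M)$. Under those of Theorem 5.1 alone, the count is bounded whenever $\tau=O(h^\alpha)$.

**Remark 5.2.** Step $k$ costs $O(M\log M+kM)$ operations, using fast Fourier transforms and including orthogonalization. On a fixed domain, Theorem 5.1 thus bounds the cost of reducing the residual by a factor $\epsilon$ by $O(M\log^2(M/\epsilon))$.

**Remark 5.3.** Theorem 5.2 does not extend to $\alpha=2$. If $\alpha=2$ and $D=-\omega I$, then $\mathcal A-I$ has rank four, and GMRES terminates within five steps.

## 6 Concluding remarks

The DNCB preconditioner behaves much better asymptotically than (1.2) indicates. With a fixed parameter and any bounded nonpositive diagonal term, the correction rank, the number of outliers and the GMRES iteration count grow at most logarithmically in the mesh ratio. For $1<\alpha<2$, the logarithm cannot be removed from the rank bound or from the worst-case GMRES bound.

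The constants have not been optimized, and rounding errors are not considered. The GMRES lower bound concerns a worst-case right-hand side, so the right-hand sides produced by a particular simulation may be easier. It remains open whether that bound holds without the symmetry and smoothness in (5.2), and what the correct iteration count is in higher dimensions.

## References

1. D. Wang, A. Xiao, W. Yang, A linearly implicit conservative difference scheme for the space fractional coupled nonlinear Schrödinger equations, *J. Comput. Phys.* 272 (2014).
2. F.-Y. Zhang, X. Yang, C. Chen, Diagonal and normal with Toeplitz-block splitting iteration method for space fractional coupled nonlinear Schrödinger equations with repulsive nonlinearities, arXiv:2309.11106.
3. Y. Cheng, X. Yang, A fast normal splitting preconditioner for attractive coupled nonlinear Schrödinger equations with fractional Laplacian, arXiv:2310.11740.
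4. C. Chen, X. Yang, F.-Y. Zhang, Sine-transform-based fast solvers for Riesz fractional nonlinear Schrödinger equations with attractive nonlinearities, arXiv:2410.03643.
5. R. H. Chan, M.-C. Yeung, Circulant preconditioners for Toeplitz matrices with piecewise continuous generating functions, *Math. Comp.* 61 (1993).
6. R. H. Chan, D. Potts, G. Steidl, Preconditioners for nondefinite Hermitian Toeplitz systems, *SIAM J. Matrix Anal. Appl.* 22 (2000).
7. I. Oseledets, E. Tyrtyshnikov, A unifying approach to the construction of circulant preconditioners, *Linear Algebra Appl.* 418 (2006).
8. F. Tudisco, C. Di Fiore, E. E. Tyrtyshnikov, Optimal rank matrix algebras preconditioners, arXiv:1304.0563.
9. X. Huang, X.-L. Lin, M. K. Ng, H.-W. Sun, Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations, *Numer. Math. Theory Methods Appl.* 15 (2022).
10. O. Nevanlinna, Convergence of Krylov methods for sums of two operators, *BIT* 36 (1996).
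11. S. Hyvönen, O. Nevanlinna, Robust bounds for Krylov methods, *BIT* 40 (2000).
12. J. Blechta, Stability of linear GMRES convergence with respect to compact perturbations, arXiv:2005.12960.
13. P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* 16 (1979).
14. R. Bhatia, *Matrix Analysis*, Springer, 1997.
15. L. N. Trefethen, M. Embree, *Spectra and Pseudospectra*, Princeton University Press, 2005.
16. X. Ros-Oton, J. Serra, The Dirichlet problem for the fractional Laplacian: regularity up to the boundary, *J. Math. Pures Appl.* 101 (2014).
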